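# Pure Exploration in Deep ReLU Bandits beyond the Kernel Regime

Claude

*Autonomous unpublished manuscript*

## Abstract

We study pure exploration on the unit ball of $\mathbb R^d$ when the reward is an unknown bias-free ReLU network of bounded norm, with arbitrary width, depth and rank. Our algorithms search a random low-dimensional embedding and then lift one vector back to $\mathbb R^d$. We show that in high dimension these networks cost exactly as much as linear functions. For fixed accuracy $\varepsilon$ and noise level $\sigma$, both classes have minimax sample complexity $(\kappa+o(1))\sigma^2d^2/\varepsilon^2$, where $\kappa=(5\sqrt5-11)/2$. We also find where this equivalence ends: at unit norm, the nonlinearity adds a cost of $d\exp((2+o(1))/\varepsilon^2)$, and the constant $2$ is optimal. Finally, we determine the leading constant for each individual network through an experimental design over its input gradients. One algorithm attains this constant without knowing the network, and no algorithm improves on it even if it knows the network up to a rotation.

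## 1 Introduction

In pure exploration, a learner collects noisy rewards in order to recommend a nearly optimal arm. For linear rewards, the sample complexity is described by optimal experimental design [1, 2]. Zhu et al. [3] carried this approach to kernels and neural networks by embedding the arms in a low-dimensional space and controlling the resulting error. Their neural guarantee linearizes a very wide network through its neural tangent kernel (NTK). They leave pure exploration beyond the NTK regime as an open direction.

The difficulty is that a network can hide a high reward in a tiny region. A single ReLU with a bias already requires exponentially many samples in $d$ [4]. The architecture in [3] has no biases, but from depth three on it can imitate a bias by computing an approximation of $\|x\|$.

In this paper, we determine the sample complexity for that architecture on the unit ball, under a norm constraint and with no linearization. The problem splits into two parts. The nonconvex search costs $O(d)$ samples, with a constant that depends on the accuracy. The remaining work, of order $d^2$, is the estimation of a single vector.

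### 1.1 Contribution and Outline

- In Section 3, we define a complexity $\rho^\star(g,\varepsilon)$ for each network $g$. If $g$ acts on an unknown subspace of $\mathbb R^d$, then $(1+o(1))\sigma^2\rho^\star d^2$ samples are sufficient when $g$ is unknown (Theorem 1) and necessary when $g$ is known (Theorem 2). Linear rewards maximize $\rho^\star$.
- In Section 4, we give a finite-sample bound that is uniform over all norm-bounded networks, including those of full rank (Theorem 3). The algorithm is gradient ascent with random restarts. Lower bounds at depth three (Theorem 4) show that the exponent of its search cost is optimal. This yields the minimax constant and a sharp transition at $\varepsilon^2=2/\log d$.
- In Section 5, we obtain polynomial dependence on $d$, with the same exponent in $\varepsilon$, for every symmetric convex arm set.

All proofs are in the appendices.

### 1.2 Related Work

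Guarantees based on the NTK [3, 5] depend on the effective dimension of a fixed kernel. On the sphere, the resulting regret bound has order $T^{(2d-1)/(2d)}$ [6]. Our reward class consists of the networks themselves, so our assumptions differ from those of these works.

Outside the kernel regime, Huang et al. [7] treat polynomial activations. Rajaraman et al. [8] treat ridge functions with a known link, up to logarithmic factors. The closest work on ReLU bandits is by Xu et al. [9]. They consider sums of $k$ separated unit-norm neurons with unit output weights, and their exploration phase has length at least of order $k^{13}d^7$. Results on learning networks in $L_2$ [10] do not control the best arm, and uniform recovery is hard in general [11, 12]. We know of no earlier tight bound for pure exploration with deep ReLU rewards.

Random embeddings for black-box optimization are due to Wang et al. [13]. Djolonga et al. [14] instead estimate the relevant subspace, under a conditioning assumption on the gradients. For linear rewards on the ball, the order $d^2/\varepsilon^2$ is known; see Maiti et al. [15]. They also estimate the optimal value from $O(d/\varepsilon^2)$ samples along random directions, which is the linear counterpart of our search stage.

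We use the gradient estimator of Flaxman et al. [16] and the geometry of Elfving's theorem [17]. Theorem 2 combines the integration by parts behind the van Trees inequality [18] with the method of mixtures [19]. Theorem 4 adapts the hidden-neuron construction of [4].

## 2 Problem setting

The arm set is the Euclidean unit ball $\mathbb B^d$, $d\ge2$, except in Section 5. Pulling $x$ returns $h(x)+\xi$. The noise variables are independent, centered and $\sigma$-sub-Gaussian, with $\sigma>0$ known. Lower bounds use $N(0,\sigma^2)$ noise.

Let $h_\star=\max_{\mathbb B^d}h$. An arm is $\varepsilon$-optimal if its reward is at least $h_\star-\varepsilon$. An algorithm is $(\varepsilon,\delta)$-PAC on a class $\mathcal F$ if, for every $h\in\mathcal F$, it returns an $\varepsilon$-optimal arm with probability at least $1-\delta$. We write $N^\star(\mathcal F,\varepsilon,\delta)$ for the least $n$ such that some $(\varepsilon,\delta)$-PAC algorithm makes at most $n$ pulls under Gaussian noise.

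**Definition 1.** A matrix $W$ *controls* $h:\mathbb R^d\to\mathbb R$ if $|h(x)-h(x')|\le\|W(x-x')\|$ for all $x,x'$. The class $\mathcal H_d$ consists of all $h$ that satisfy $h(cx)=ch(x)$ for $c\ge0$ and are controlled by some $W$ with $\|W\|_F\le1$.

The learner does not know $W$. The depth-$L$ network
$$h(x)=W_L\big(W_{L-1}\cdots(W_1x)_+\cdots\big)_+$$
is controlled by $\|W_L\|\cdots\|W_2\|\,W_1$. Thus $\mathcal H_d$ contains every such network with $\|W_1\|_F\prod_{l\ge2}\|W_l\|\le1$, and in particular every network whose Frobenius norms have product at most one. For a norm bound $B$, replace $(\varepsilon,\sigma)$ by $(\varepsilon/B,\sigma/B)$.

For $g\in\mathcal H_k$ and $U\in\mathbb R^{d\times k}$ with orthonormal columns, we write $g_U(x)=g(U^\top x)$. This function belongs to $\mathcal H_d$.

**Notations.** The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices. The letters $c,C$ denote positive absolute constants unless stated otherwise. We set $\varphi=(1+\sqrt5)/2$ and $\kappa=\varphi^{-5}\approx0.0902$.

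Let $K_h$ be the closed convex hull of the vectors $\pm\nabla h(x)$, over all points of differentiability. If $W$ controls $h$, every element of $K_h$ has the form $W^\top w$ with $\|w\|\le1$.

## 3 Pure exploration with a random embedding

With $n$ pulls, one can estimate any $u\in K_h$ up to an isotropic error of length about
$$\nu_n:=\sigma d/\sqrt n .$$
Since $\|W\|_F\le1$, such an error barely changes the value of $h$, although it lengthens the vector. The normalized estimate therefore has reward about $h(u)/\sqrt{\|u\|^2+\nu_n^2}$. Requiring this to reach $h_\star-\varepsilon$ and choosing the best $u$ gives our complexity measure.

**Definition 2.** For $0<\varepsilon<h_\star$, define $\rho^\star(h,\varepsilon)$ by
$$\frac1{\rho^\star(h,\varepsilon)}=\max_{u\in K_h}\left\{\frac{h(u)_+^2}{(h_\star-\varepsilon)^2}-\|u\|^2\right\}.$$

The maximum is positive by Proposition 1 below. Also, $\rho^\star(g_U,\varepsilon)=\rho^\star(g,\varepsilon)$.

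**Remark 1.** For a design $\lambda$ over arms, put $A(\lambda)=\mathbb E_{x\sim\lambda}\nabla h(x)\nabla h(x)^\top$. Elfving's theorem [17] identifies $\inf_\lambda (x^\top A(\lambda)^{-1}x)^{1/2}$ with the gauge of $K_h$ at $x$. Hence
$$\rho^\star(h,\varepsilon)=\inf_\lambda\ \inf_{\|x\|<1,\ h(x)\ge h_\star-\varepsilon}\ \frac{x^\top A(\lambda)^{-1}x}{1-\|x\|^2}.$$
The design uses input gradients of the true network, whereas NTK methods use parameter gradients of a network near initialization. Our proofs only need Definition 2.

### 3.1 Algorithm and analysis

Fix an integer $p$ larger than a suitable absolute constant, and set
$$\tau=1/p,\qquad D=p^{12},\qquad n_0=\lceil(1+\sigma^2)dp^8\rceil .$$
For $q\ne0$, let $Y(q)$ be $\|q\|$ times the result of a fresh pull of $q/\|q\|$, and let $Y(0)=0$. By homogeneity, $Y(q)=h(q)+\|q\|\xi$.

Let $b$ and $s$ be uniform on the ball and the sphere of radius $\sqrt d$ in $\mathbb R^d$, respectively. Draw $G\in\mathbb R^{d\times D}$ with independent $N(0,1/D)$ entries. The smoothed reward and its embedded version are
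$$F(x)=\mathbb E\,h(x+\tau b),\qquad \widetilde F(y)=F(Gy).$$

A *plan* $\pi$ is a distribution over pairs $(\chi,y)$ with $\chi\in\{\pm1\}$, $y\in\mathbb R^D$ and $\|y\|\le2$. It describes the vector $u_\pi=\mathbb E_\pi[\chi\nabla F(Gy)]$. We use two subroutines.

- $\mathtt{Query}(y)$ returns estimates $\widehat F(y)$ and $\widehat v(y)$ of $\widetilde F(y)$ and $\nabla\widetilde F(y)$, each with error at most $\tau$. It uses $(1+\sigma^2)dp^C$ pulls (Lemma 3).
- $\mathtt{Lift}(\pi,n)$ draws independent pairs $(\chi_i,y_i)\sim\pi$ and independent copies $s_i$ of $s$. It returns $\widehat u/\|\widehat u\|$, where
$$\widehat u=\frac1{n\tau}\sum_{i=1}^n\chi_i\,Y(Gy_i+\tau s_i)\,s_i .$$

**Algorithm 1: Embed, Design and Lift.** The inputs are $\varepsilon$ and $p$. The constant $C_0$ is absolute and sufficiently large.

1. Draw $G$. Run $\mathtt{Query}$ on a $\tau^2$-net $\mathcal Y$ of $\mathbb B^D$ of size at most $(3p^2)^D$. Extend $\widehat F$ to $\mathbb R^D$ using the nearest net point.
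2. Set $\widehat a=\max_{\mathcal Y}\widehat F-\varepsilon+C_0\tau$. If $\widehat a\le0$, return the arm $0$.
3. For a plan $\pi$ on $\{\pm1\}\times\mathcal Y$, put $v_\pi=\mathbb E_\pi[\chi\widehat v(y)]$. Find the least $n\ge n_0$ for which some such plan satisfies
$$\widehat F(v_\pi)-C_0\tau\ \ge\ \widehat a\sqrt{\|v_\pi\|^2+\nu_n^2+C_0\tau(1+\nu_n^2)}. \tag{1}$$
4. Return $\mathtt{Lift}(\pi,n)$, or $0$ if no such $n$ exists.

**Theorem 1.** *Let $\varepsilon,\delta\in(0,1)$ and $p\ge C\varepsilon^{-2}+\log(10/\delta)$. For every $h\in\mathcal H_d$, Algorithm 1 returns an $\varepsilon$-optimal arm on an event of probability at least $1-\delta$.*

*Moreover, fix $g\in\mathcal H_k$ with $g_\star>\varepsilon$, and fix $\zeta>0$. There is $p_1=p_1(g,\varepsilon,\zeta)$ such that, for all $p\ge p_1$, all $d\ge k$ and all $h=g_U$, the number of pulls on that event is at most*
$$(1+\zeta)\,\sigma^2\rho^\star(g,\varepsilon)\,d^2+(1+\sigma^2)\,d\,e^{p^{13}} .$$

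Letting $p$ grow like $(\log d)^{1/14}$ gives one algorithm that is PAC on all of $\mathcal H_d$ and uses $(1+o(1))\sigma^2\rho^\star(g,\varepsilon)d^2$ pulls for every fixed $g$. It needs no knowledge of $g$, $k$, the width or the depth. The second term is very large because the search is exhaustive. Section 4 treats the search cost separately.

### 3.2 A matching lower bound

**Theorem 2.** *Fix $g\in\mathcal H_k$, $0<\varepsilon<g_\star$ and $0<t<\rho^\star(g,\varepsilon)$. Let $U$ be uniformly distributed among $d\times k$ matrices with orthonormal columns. For an algorithm that knows $g$ and makes at most $t\sigma^2d^2$ pulls of $g_U$, the probability of returning an $\varepsilon$-optimal arm tends to $0$ as $d\to\infty$, uniformly over algorithms.*

The best achievable success probability therefore jumps from $0$ to $1$ at $\sigma^2\rho^\star d^2$ pulls. To leading order, not knowing the network costs nothing.

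### 3.3 Comparison with linear bandits

Let
$$\rho_{\rm lin}(r,\varepsilon)=\frac{(r-\varepsilon)^2}{r^2\,\varepsilon\,(2r-\varepsilon)} .$$

**Proposition 1.** *If $h\in\mathcal H_d$ has Lipschitz constant $\operatorname{Lip}(h)$ and $0<\varepsilon<h_\star$, then*
$$\frac{h_\star^2}{\operatorname{Lip}(h)^2}\,\rho_{\rm lin}(h_\star,\varepsilon)\ \le\ \rho^\star(h,\varepsilon)\ \le\ \rho_{\rm lin}(h_\star,\varepsilon)\ \le\ \frac{\kappa}{\varepsilon^2}.$$
*The first two inequalities are equalities when $h$ is convex. The last is an equality when $h_\star=\varphi^2\varepsilon$.*

**Remark 2.** No network is harder, to leading order, than a linear function with the same optimal value. The sums of ReLUs in [9] are convex, so they have exactly the linear constant. Other networks can be much easier. For $r<M\le1$, the reward $r(x_1)_+-M(-x_1)_+$ attains the left endpoint, by measuring the gradient where the rewards are negative.

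## 4 Pure exploration over all norm-bounded networks

The search cost is governed by an effective dimension of the first layer.

**Definition 3.** For $W$ with singular values $\mu_1\ge\mu_2\ge\cdots$, let
$$\gamma_W(\varepsilon)=\frac12\log\det\Big(I+\frac4{\varepsilon^2}WW^\top\Big)=\frac12\sum_j\log\Big(1+\frac{4\mu_j^2}{\varepsilon^2}\Big).$$

If $\|W\|_F\le1$, then $\gamma_W(\varepsilon)\le2/\varepsilon^2$. If $W$ also has rank $k$ and $\varepsilon\le1$, then $e^{\gamma_W(\varepsilon)}\le(3/\varepsilon)^k$.

Our second algorithm maximizes $\widetilde F(y)-\|y\|^2/2$. At a stationary point, the gradient of $\widetilde F$ equals the point itself, so one gradient suffices for lifting. The length of a stationary point also reveals the reward of its direction.

**Algorithm 2: Restarted Ascent and Lift.** The inputs are $\varepsilon_1,\varepsilon_2\in(0,1]$, $\alpha\in(0,\varepsilon_2]$, $\delta\in(0,1)$ and $\gamma\in[0,2/\varepsilon_2^2]$.

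1. Set $p=\lceil C\alpha^{-8}\log(10/\delta)\rceil$ and draw $G$.
2. Repeat the following $R=\lceil p^3e^\gamma\rceil$ times. Draw $\lambda\sim\mathrm{Unif}[0,1]$ and $z\sim N(0,I_D)$, and set $y_0=\lambda z$. If $\|y_0\|\le D$, use $\mathtt{Query}$ to iterate
$$y_{i+1}=y_i+\tfrac\tau4\big(\widehat v(y_i)-y_i\big),\qquad 0\le i<2p^2 .$$
3. Call an iterate *accepted* if $\|\widehat v(y_i)-y_i\|\le7\sqrt\tau$. Let $\widehat y$ be the longest accepted iterate over all restarts. If there is none, or if $\|\widehat y\|\le\tau^{1/8}$, return $0$.
4. Return $\mathtt{Lift}(\pi,n)$, where $\pi$ is the point mass at $(1,\widehat y)$ and $n=\max\{n_0,\lceil\kappa\sigma^2d^2/\varepsilon_1^2\rceil\}$.

**Theorem 3.** *Suppose $h\in\mathcal H_d$ is controlled by $W$ with $\|W\|_F\le1$ and $\gamma_W(\varepsilon_2)\le\gamma$. The choice $\gamma=2/\varepsilon_2^2$ is always valid. With probability at least $1-\delta$, Algorithm 2 returns an $(\varepsilon_1+\varepsilon_2+\alpha)$-optimal arm. It makes at most*
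$$\frac{\kappa\,\sigma^2d^2}{\varepsilon_1^2}+(1+\sigma^2)\,d\,e^{\gamma}\Big(\frac{\log(10/\delta)}{\alpha}\Big)^{C}$$
*pulls, and performs $O(dD)$ arithmetic operations per pull.*

The factor $de^{\gamma}$ cannot be avoided.

**Theorem 4.** *Let $\delta\le1/4$.*

1. *Fix $W\in\mathbb R^{d\times d}$ with $\|W\|_F\le1$ and $\|W\|\ge4\varepsilon$. Let $\mathcal F$ consist of the depth-three bias-free ReLU networks controlled by some matrix with the same singular values as $W$. Then $N^\star(\mathcal F,\varepsilon,\delta)\ge\sigma^2d\,e^{\gamma_W(8\varepsilon)}$.*
2. *Let $\mathcal F$ consist of the depth-three bias-free ReLU networks in $\mathcal H_d$. If $a:=\varepsilon+2/\sqrt d<1$, then*
$$N^\star(\mathcal F,\varepsilon,\delta)\ \ge\ \frac{\sigma^2d}{2}\Big(1+\frac{4(1-a)^2}{a^2d}\Big)^{(d-1)/2}.$$

**Corollary 1.** *Fix $\sigma>0$ and $\delta\le1/4$, and let $d\to\infty$.*

1. *For fixed $\varepsilon\le1/3$,*
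$$N^\star(\mathcal H_d,\varepsilon,\delta)=(\kappa+o(1))\,\sigma^2d^2/\varepsilon^2 .$$
*The same formula holds for the subclass of linear functions.*
2. *If $\varepsilon\to0$ and $d\varepsilon^2\to\infty$, then*
$$\log N^\star(\mathcal H_d,\varepsilon,\delta)=(1+o(1))\max\{2\log d,\ \log d+2/\varepsilon^2\}.$$

**Remark 3.** Take $\varepsilon^2=\beta/\log d$. For $\beta>2$, Theorem 3 gives the linear rate $O(d^2/\varepsilon^2)$. For $\beta<2$, the complexity is $d^{1+2/\beta+o(1)}$, which is polynomially larger. Depth three already attains this exponent, and further depth does not increase it.

## 5 Pure exploration with other arm sets

The exact constants above use the geometry of the ball. Polynomial dependence on $d$ holds more widely.

**Proposition 2.** *Let the arm set be any origin-symmetric convex body $\mathcal X\subseteq\mathbb B^d$, with optimality measured over $\mathcal X$, and let $\varepsilon\le1/2$. There is a non-adaptive $(\varepsilon,\delta)$-PAC algorithm on $\mathcal H_d$ whose number of pulls is at most*
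$$(1+\sigma^2)\,d^2\big(d+\log(1/\delta)\big)\exp\big(2\varepsilon^{-2}+C\varepsilon^{-3/2}\big).$$

**Remark 4.** Some assumption on the arms is necessary. As in [4], take $e^{cd}$ unit vectors $v_i$ with pairwise inner products at most $1/2$. On the arms $(1,v_j)/\sqrt2$, the bias-free neuron with weight $(-1,2v_i)/\sqrt5$ gives reward $1/\sqrt{10}$ to arm $i$ and zero to all others.

## 6 Conclusion

For norm-bounded bias-free networks on the ball, the cost of pure exploration is the sum of a search term linear in $d$ and an estimation term quadratic in $d$. We found the optimal exponent of the first term and the exact constant of the second.

Two questions remain. We do not know how to attain the instance constant $\rho^\star$ together with the optimal search cost. We also do not know the exact constants for arm sets other than the ball.

## A Supporting materials

### A.1 Concentration inequalities

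Write $\|X\|_{L_r}=(\mathbb E\|X\|^r)^{1/r}$. We use the following standard facts for $r\ge2$.

**(F1)** If $X_1,\dots,X_n$ are independent Euclidean random vectors with $\|X_i\|_{L_r}\le M$, then $\|n^{-1}\sum_i(X_i-\mathbb EX_i)\|\le CM\sqrt{r/n}$ with probability at least $1-e^{-r}$. This follows from symmetrization, the Kahane–Khintchine inequality and Markov's inequality.

**(F2)** If $z$ is standard Gaussian, or is distributed as $b$ or $s$, then $\|Az\|_{L_r}\le C\sqrt r\|A\|_F$ for every matrix $A$. This follows by applying the sub-Gaussian moment bound to each row.

**(F3)** Each of the following holds with probability at least $1-e^{-r}$ [20]. First, $\|G\|\le1+\sqrt{d/D}+\sqrt{2r/D}$. Second, for $n\ge d+r$, the matrix with columns $s_1,\dots,s_n$ has norm at most $C\sqrt n$.

**(F4)** For a fixed matrix $A$ and a vector $\xi$ of independent centered $\sigma$-sub-Gaussian variables, $\|A\xi\|\le\sigma(\|A\|_F+\sqrt{2r}\|A\|)$ with probability at least $1-e^{-r}$ [21].

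### A.2 Supporting lemmas

Throughout, $h\in\mathcal H_d$ is controlled by $W$ with $\|W\|_F\le1$. In particular, $0\le h_\star\le1$ and $K_h\subseteq\mathbb B^d$.

**Lemma 1 (Smoothing).** *The function $F$ is continuously differentiable and controlled by $W$, and*
$$\nabla F(x)=\mathbb E\nabla h(x+\tau b)=\tau^{-1}\mathbb E[h(x+\tau s)s]\in K_h .$$
*Furthermore:*

- *(a) $|F(x)-h(x)|\le\tau$ and $|F(x)-\langle x,\nabla F(x)\rangle|\le\tau$.*
- *(b) $\|\nabla F(x)-\nabla F(x')\|\le\|W(x-x')\|/\tau$.*
- *(c) Some $x_\tau$ satisfies $x_\tau=\nabla F(x_\tau)$, $\|x_\tau\|^2=h_\star^2+O(\tau)$ and $h(x_\tau)=h_\star^2+O(\tau)$.*

*Proof.* The gradient formula follows from Rademacher's theorem and the divergence theorem, as in [16].

For (a), note that $\mathbb E\|Wb\|\le\|W\|_F\le1$, which gives the first inequality. Euler's identity $h(x)=\langle x,\nabla h(x)\rangle$ holds almost everywhere. It gives $F(x)-\langle x,\nabla F(x)\rangle=\tau\mathbb E\langle b,\nabla h(x+\tau b)\rangle$, whose absolute value is at most $\tau\mathbb E\|Wb\|$.

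Part (b) follows from the spherical formula, because $\mathbb E|\langle s,v\rangle|\le1$ for every unit vector $v$.

For (c), homogeneity gives $\max_x\{h(x)-\|x\|^2/2\}=h_\star^2/2$. Let $x_\tau$ maximize $F(x)-\|x\|^2/2$ over $\mathbb R^d$. Then $x_\tau=\nabla F(x_\tau)$, and the maximum equals $h_\star^2/2+O(\tau)$. By (a), $F(x_\tau)=\|x_\tau\|^2+O(\tau)$. These two relations imply the claim. ∎

**Lemma 2 (Embedding).** *Let $\Delta=WGG^\top W^\top-WW^\top$. The event*
$$\mathcal E=\{\|\Delta\|\le\tau^4,\ |\operatorname{tr}\Delta|\le\tau^4,\ \|G\|\le2+\tau^2\sqrt d/2\}$$
*has probability at least $1-3e^{-p}$. On $\mathcal E$, we have $\|WG\|_F^2\le2$, and:*

- *(a) Every $u\in K_h$ satisfies $\big|\|G^\top u\|^2-\|u\|^2\big|\le\tau^4$ and $|h(GG^\top u)-h(u)|\le\tau^4$.*
- *(b) The sets $WG\,\mathbb B^D$ and $W\mathbb B^d$ are within Hausdorff distance $\tau^2$.*
- *(c) $\|\nabla\widetilde F(y)\|\le1+\tau^2$ and $\|\nabla\widetilde F(y)-\nabla\widetilde F(y')\|\le2\|y-y'\|/\tau+2\tau^2$.*

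*Proof.* The matrix $WGG^\top W^\top$ is an average of $D$ copies of $Wzz^\top W^\top$ with $z\sim N(0,I_d)$. Both the Frobenius norm and the trace of a copy equal $\|Wz\|^2$, whose $L_p$ norm is at most $Cp$ by (F2). By (F1), both deviations are at most $Cp^{3/2}/\sqrt D\le\tau^4$. The bound on $\|G\|$ is (F3).

For (a), write $u=W^\top w$ with $\|w\|\le1$. Then $\|G^\top u\|^2-\|u\|^2=w^\top\Delta w$ and $W(GG^\top u-u)=\Delta w$.

For (b), the two support functions at a unit vector $w$ are $\|G^\top W^\top w\|$ and $\|W^\top w\|$. They differ by at most $\tau^2$.

For (c), we have $\nabla\widetilde F(y)=G^\top\nabla F(Gy)$. Apply (a) to $\nabla F(Gy)$ and to $(\nabla F(Gy)-\nabla F(Gy'))/2$, both of which lie in $K_h$. Then use Lemma 1(b). ∎

**Lemma 3 (Query).** *On $\mathcal E$, for any $\|y\|\le D$, one can estimate $\widetilde F(y)$ and $\nabla\widetilde F(y)$ to error $\tau$ from $(1+\sigma^2)dp^C$ pulls, with failure probability at most $2e^{-D^2}$.*

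*Proof.* Let $\widehat F(y)$ be an average of independent copies of $Y(Gy+\tau b)$. This estimate is unbiased.

Put $\eta=\tau^2/8$, and let $\theta$ be uniform on the unit sphere of $\mathbb R^D$. Let $\widehat v(y)$ be an average of independent copies of
$$(D/\eta)\,Y\big(G(y+\eta\theta)+\tau b\big)\,\theta .$$
By the divergence theorem, its mean is the average of $\nabla\widetilde F$ over the ball of radius $\eta$ around $y$. By Lemma 2(c), the bias is at most $\tau/2$.

Every queried point $q$ satisfies $\|q\|\le p^C\sqrt d$ and $|h(q)|\le2(D+1)+\tau\|Wb\|$. By (F2), all summands have $L_{D^2}$ norm at most $p^C(1+\sigma\sqrt d)$. Apply (F1) with $r=D^2$. ∎

**Lemma 4 (Lift).** *On $\mathcal E$, for any plan $\pi$ and any $n\ge n_0$, with probability at least $1-5e^{-p}$,*
$$h(\widehat u)\ge h(u_\pi)-\tau,\qquad \|\widehat u\|^2\le\|u_\pi\|^2+\nu_n^2+C\tau(1+\nu_n^2).$$

*Proof.* Put $q_i=Gy_i+\tau s_i$. On $\mathcal E$,
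$$\|q_i\|/\tau\le Q:=(1+\tau)\sqrt d+4p\le6p\sqrt d .$$
Write $\widehat u=u_\pi+e_1+e_2$, where
$$e_1=\frac1{n\tau}\sum_i\chi_ih(q_i)s_i-u_\pi,\qquad e_2=\frac1{n\tau}\sum_i\chi_i\|q_i\|\xi_is_i .$$
The term $e_1$ is centered by Lemma 1, and $e_2$ is centered because the noise is.

Since $|h(q_i)|\le4+\tau\|Ws_i\|$, facts (F1) and (F2) give
$$\|e_1\|\le Cp^{3/2}\sqrt{d/n},\qquad \max\{\|We_2\|,|\langle u_\pi,e_2\rangle|\}\le Cp^{5/2}\sigma\sqrt{d/n}.$$
Each bound is at most $\tau/4$ because $n\ge n_0$. This proves the first claim.

Conditionally on the pulled arms and signs, $e_2=A\xi$ for a matrix with $\|A\|_F\le Q\sqrt{d/n}$. By (F3), $\|A\|\le CQ/\sqrt n$. Then (F4) gives $\|e_2\|\le(1+\tau)\nu_n+\tau/4$. Expanding $\|u_\pi+e_2+e_1\|^2$ proves the second claim. We used five events, each with failure probability at most $e^{-p}$. ∎

## B Omitted proofs for Section 3

### B.1 Proof of Theorem 1

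We work on the event that $\mathcal E$ holds, all calls to $\mathtt{Query}$ succeed, and the conclusion of Lemma 4 holds. Its probability is at least $1-9e^{-p}\ge1-\delta$.

**Step 1: Correctness of the test.** For any plan on the net, $\|v_\pi-G^\top u_\pi\|\le\tau$. Hence $\|v_\pi\|\le1+2\tau$, and the net point nearest to $v_\pi$ is within $4\tau$ of $G^\top u_\pi$. Lemmas 1(a) and 2 give
$$\widehat F(v_\pi)=h(u_\pi)+O(\tau),\quad \|v_\pi\|^2=\|u_\pi\|^2+O(\tau),\quad \max_{\mathcal Y}\widehat F=h_\star+O(\tau). \tag{2}$$
The constants here do not depend on $C_0$. For large $C_0$, it follows that
$$h_\star-\varepsilon\le\widehat a\le h_\star-\varepsilon+2C_0\tau .$$
If $\widehat a\le0$, the arm $0$ is $\varepsilon$-optimal. If $\widehat a>0$ and (1) holds, then (2) and Lemma 4 give $h(\widehat u)>0$ and $h(\widehat u)\ge\widehat a\|\widehat u\|$. The output is again $\varepsilon$-optimal.

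**Step 2: Feasibility.** Suppose $\widehat a>0$, so that $h_\star\ge\varepsilon/2$. Define
$$K^\tau=\operatorname{conv}\{\pm\nabla F(x):\|x\|\le1\}.$$
By Lemma 2(b), for each $x\in\mathbb B^d$ there is $y\in\mathcal Y$ with $\|W(Gy-x)\|\le3\tau^2$. By Lemma 1(b), each $u\in K^\tau$ is therefore within $3\tau$ of some $u_\pi$. In view of (2), there is an absolute constant $C_1$ such that (1) can be satisfied whenever some $u\in K^\tau$ obeys
$$h(u)-C_1\tau\ \ge\ (h_\star-\varepsilon+C_1\tau)\sqrt{\|u\|^2+\nu_n^2+C_1\tau(1+\nu_n^2)}. \tag{3}$$

Take $u=x_\tau$ from Lemma 1(c), which belongs to $K^\tau$. The left side of (3) is $h_\star^2-O(\tau)$. As $n\to\infty$, the right side tends to at most $h_\star^2-\varepsilon h_\star+O(\tau)$. Since $\varepsilon h_\star\ge\varepsilon^2/2$ and $\tau\le\varepsilon^2/C$, a finite $n$ exists. This proves the PAC guarantee.

**Step 3: Approximating the gradients of $g$.** Let $h=g_U$, and let $x\in\mathbb B^k$ be a point of differentiability of $g$. Define
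$$r(w)=g(x+w)-g(x)-\langle\nabla g(x),w\rangle .$$
Since $g$ is Lipschitz, for each $\eta>0$ there is $C_\eta$ with $|r(w)|\le\eta\|w\|+C_\eta\|w\|^2$ for all $w$. Using $\mathbb Ess^\top=I$ and (F2),
$$\|\nabla F(Ux)-U\nabla g(x)\|=\tau^{-1}\big\|\mathbb E[r(\tau U^\top s)s]\big\|\le\tau^{-1}\|r(\tau U^\top s)\|_{L_2}\le\eta\sqrt k+CC_\eta k\tau .$$
The left side thus tends to zero with $\tau$, uniformly in $d$ and $U$. Gradients of $g$ are constant along rays, so points of $\mathbb B^k$ generate $K_g$. Consequently, for each fixed $u\in K_g$, the distance from $Uu$ to $K^\tau$ tends to zero, uniformly in $d$ and $U$.

**Step 4: Sample complexity.** A maximizer $u^\star\in K_g$ in Definition 2 satisfies
$$g(u^\star)=(g_\star-\varepsilon)\sqrt{\|u^\star\|^2+1/\rho^\star}.$$
If $n\ge(1+\zeta)\sigma^2\rho^\star d^2$, then $\nu_n^2\le1/((1+\zeta)\rho^\star)$. By Step 3, condition (3) holds for all such $n$ once $p\ge p_1(g,\varepsilon,\zeta)$. The net queries, $n_0$ and rounding together contribute at most $(1+\sigma^2)de^{p^{13}}$ pulls. ∎

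### B.2 Proof of Theorem 2

We first prove a tail bound under a Gaussian prior and then transfer it to the uniform prior. Constants in this proof may depend on $g,\varepsilon,t$. Define
$$\psi(b)=\max_{w\in K_g}\langle w,b\rangle,\qquad \mathcal C=\{u\in\mathbb B^k:g(u)\ge g_\star-\varepsilon\}.$$
In this proof, $a$ and $b$ denote deterministic vectors in $\mathbb R^k$.

**Step 1: Separating vectors.** We claim that for each $u_0\in\mathcal C$ there are $a,b$ with
$$\langle a,b\rangle>\sqrt{\|a\|^2-\langle u_0,a\rangle^2}\ \sqrt{\|b\|^2+t\psi(b)^2}. \tag{4}$$
If $\|u_0\|=1$, take $a=b=u_0$.

Otherwise put $v=u_0/\sqrt{t(1-\|u_0\|^2)}$. Then
$$\frac{g(v)_+^2}{(g_\star-\varepsilon)^2}-\|v\|^2\ge\frac1t>\frac1{\rho^\star},$$
so $v\notin K_g$. Choose $b$ with $\langle b,v\rangle>\psi(b)\ge0$, and set $a=(I-u_0u_0^\top)^{-1}b$. Then
$$\langle a,b\rangle=\|a\|^2-\langle u_0,a\rangle^2=\|b\|^2+t\langle b,v\rangle^2>\|b\|^2+t\psi(b)^2,$$
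which proves (4).

By continuity, there are $\eta\in(0,1/2)$ and an open neighborhood $O$ of $u_0$ such that, for all $u\in O$,
$$\sqrt{(\|a\|^2+\eta-\langle u,a\rangle^2)_+}\ \sqrt{\|b\|^2+t\psi(b)^2+\eta}\ \le\ (1-2\eta)\langle a,b\rangle. \tag{5}$$

**Step 2: Integration by parts.** Let $\Theta\in\mathbb R^{d\times k}$ have independent $N(0,1/d)$ entries, and run the algorithm on $x\mapsto g(\Theta^\top x)$. By adding pulls of $0$, we may assume it makes exactly $n=\lfloor t\sigma^2d^2\rfloor$ pulls. Denote the arms by $x_i$, the observations by $r_i$ and the output by $\widehat x$.

Given the transcript and the algorithm's internal randomness, the density of $\Theta$ is proportional to
$$\exp\Big(-\frac d2\|\Theta\|_F^2-\frac1{2\sigma^2}\sum_i\big(r_i-g(\Theta^\top x_i)\big)^2\Big).$$
This density is locally Lipschitz and has Gaussian decay. Almost everywhere, its logarithmic gradient is
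$$Z=\sigma^{-2}\sum_i\xi_i\,x_iw_i^\top-d\,\Theta,\qquad w_i=\nabla g(\Theta^\top x_i)\in K_g .$$
We set $w_i=0$ where the gradient is undefined. This affects only a null set of $\Theta$, or terms with $x_i=0$.

Let $A=\sigma^{-2}\sum_ix_ix_i^\top$, so that $\operatorname{tr}A\le td^2$. Let $E$ be the span of the eigenvectors of $A$ with eigenvalue at most $d^{5/4}$. Let $P$ be the orthogonal projection onto $E\cap\widehat x^\perp$. Then
$$\operatorname{tr}P\ge d-1-td^{3/4}.$$

The transcript determines $P$. Given the transcript, $u:=\Theta^\top\widehat x$ depends only on $(I-P)\Theta$. We hold $(I-P)\Theta$ fixed and integrate by parts in $P\Theta$ against the vector field $P\Theta ab^\top$, whose divergence is $\langle a,b\rangle\operatorname{tr}P$. Taking expectations gives
$$\langle a,b\rangle\,\mathbb E[\mathbf 1_{u\in O}\operatorname{tr}P]=-\mathbb E\big[\mathbf 1_{u\in O}\langle P\Theta a,PZb\rangle\big]. \tag{6}$$
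The right side is integrable, since orthogonality of martingale increments gives $\mathbb E\|Zb\|^2\le d^2(\|b\|^2+t\psi(b)^2)$.

**Step 3: Concentration of the projected score.** Put $V=d\|b\|^2I+\psi(b)^2A$. By symmetry of $K_g$, we have $|\langle w_i,b\rangle|\le\psi(b)$. For each fixed $\lambda\in\mathbb R^d$, integrating over $\xi_n,\dots,\xi_1$ and then over $\Theta$ gives
$$\mathbb E\exp\big(\langle\lambda,Zb\rangle-\tfrac12\lambda^\top V\lambda\big)\le1 .$$
Average over $\lambda\sim N(0,I/M)$ with $M=d^{3/2}$, and apply Markov's inequality. With probability at least $1-e^{-d^{1/4}}$,
$$(Zb)^\top(MI+V)^{-1}Zb\le\log\det(I+V/M)+2d^{1/4}\le\frac{\operatorname{tr}V}{M}+2d^{1/4}.$$
The subspace $E$ is invariant under $V$, and $V\preceq Cd^{5/4}I$ on $E$. Therefore
$$\|PZb\|^2\le(1+Cd^{-1/4})(\operatorname{tr}V+2d^{7/4})\le d^2\big(\|b\|^2+t\psi(b)^2+\eta\big)$$
for large $d$.

A chi-square tail bound gives $\|\Theta a\|^2\le\|a\|^2+\eta$ with probability at least $1-e^{-cd}$. Since $P+\widehat x\widehat x^\top\preceq I$, this implies
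$$\|P\Theta a\|^2\le\|a\|^2+\eta-\langle u,a\rangle^2 .$$
Let $\mathcal T$ be the event that both bounds hold. For large $d$, $\mathbb P(\mathcal T^c)\le2e^{-d^{1/4}}$.

**Step 4: A tail bound.** Divide (6) by $d$. On $\mathcal T$, use (5). On $\mathcal T^c$, use Hölder's inequality with $\|\Theta a\|_{L_4}\le C$ and $\|Zb\|_{L_2}\le Cd$. For large $d$, we obtain
$$(1-\eta)\langle a,b\rangle\mathbb P(u\in O)\le(1-2\eta)\langle a,b\rangle\mathbb P(u\in O)+C\,\mathbb P(\mathcal T^c)^{1/4}.$$
Finitely many of the neighborhoods $O$ cover the compact set $\mathcal C$. Their union $\mathcal O$ is open and satisfies
$$\mathbb P(\Theta^\top\widehat x\in\mathcal O)\le Ce^{-d^{1/4}/4}. \tag{7}$$

**Step 5: Transfer to the uniform prior.** Write $\Theta=UT$ for the QR decomposition. By Bartlett's decomposition, $U$ is uniform and independent of the upper triangular matrix $T$. The entries of $T$ are independent, with $dT_{jj}^2\sim\chi^2_{d-j+1}$ and $T_{ij}\sim N(0,1/d)$ for $i<j$.

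Let $\mathcal R$ be the event that every entry of $T-I$ has absolute value at most $d^{-2}$. For large $d$, the relevant densities exceed one on these intervals. Hence $\mathbb P(\mathcal R)\ge d^{-k(k+1)}$.

On $\mathcal R$, every arm satisfies $\|\Theta^\top x-U^\top x\|\le kd^{-2}$. The rewards $g(\Theta^\top x)$ and $g_U(x)$ therefore differ by at most $kd^{-2}$. The two transcript laws have KL divergence at most $tk^2d^{-2}/2$, so their total variation distance is $O(1/d)$. Also, for large $d$, $U^\top\widehat x\in\mathcal C$ implies $\Theta^\top\widehat x\in\mathcal O$.

Since $U$ remains uniform given $\mathcal R$, the success probability on $g_U$ is at most
$$\mathbb P(\Theta^\top\widehat x\in\mathcal O\mid\mathcal R)+O(1/d)\le Cd^{k(k+1)}e^{-d^{1/4}/4}+O(1/d)$$
by (7). This tends to zero. ∎

### B.3 Proof of Proposition 1

Let $\tau\to0$ in Lemma 1(c). By compactness, some $u\in K_h$ satisfies $h(u)=\|u\|^2=h_\star^2$. Hence
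$$\frac1{\rho^\star}\ge\frac{h_\star^4}{(h_\star-\varepsilon)^2}-h_\star^2=\frac1{\rho_{\rm lin}(h_\star,\varepsilon)}.$$

Conversely, every $u\in K_h$ satisfies $h(u)\le h_\star\|u\|$ and $\|u\|\le\operatorname{Lip}(h)$. This gives the first inequality. If $h$ is convex, then $h(x)-h(x')\le h(x-x')\le h_\star\|x-x'\|$, so $\operatorname{Lip}(h)=h_\star$.

Finally, for $x>1$,
$$\frac1{\rho_{\rm lin}(x\varepsilon,\varepsilon)}=\varepsilon^2\,\frac{x^2(2x-1)}{(x-1)^2}.$$
The derivative has the sign of $x^2-3x+1$. The minimum is therefore attained at $x=\varphi^2$ and equals $\varphi^5\varepsilon^2$. ∎

We record an equivalent form of the last bound:
$$\frac{r^2}{\sqrt{r^2+\varepsilon^2/\kappa}}\ge r-\varepsilon\qquad\text{for all }r\ge0. \tag{8}$$

## C Omitted proofs for Section 4

### C.1 Proof of Theorem 3

As before, $\mathcal E$, all queries and the lift succeed with probability at least $1-9e^{-p}$. The union bound over queries uses $\gamma\le p$. All iterates have norm at most $D$, since each update is a convex combination with a vector of norm at most $2$.

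Put $a=h_\star-\varepsilon_2$. Steps 1 and 2 assume $a>0$.

**Step 1: Some restart is good.** By Lemma 2(b) and homogeneity, there is a unit vector $y_\star$ with $h(Gy_\star)\ge h_\star-\tau^2$. Write $z=\zeta y_\star+z'$ with $z'\perp y_\star$. Put $\beta=4/\varepsilon_2^2$ and $m=(1+\beta\|WGz'\|^2)^{1/2}$. Call a start *good* if
$$\|WGz'\|^2\le8,\qquad\|z'\|^2\le4D,\qquad m\le\zeta\le m+1/m,\qquad|\lambda\zeta-a|\le\tau .$$
A good start has $\|y_0\|\le2+2\sqrt D\le D$, so it is not skipped.

Under the first condition, $m\le6/\varepsilon_2$. Given $z'$, the last two conditions then hold with probability at least
$$\frac{c}{m}e^{-m^2/2}\cdot\frac{\tau}{2m}\ \ge\ c'\tau\varepsilon_2^2\,e^{-\beta\|WGz'\|^2/2}.$$
Weighting the law of $z'$ by this exponential gives a centered Gaussian with covariance at most $I$. Under the weighted law, Markov's inequality shows that the first two conditions hold with probability at least $1/2$.

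With $\Sigma=WW^\top$, the normalizing constant satisfies
$$\mathbb E\,e^{-\beta\|WGz'\|^2/2}\ge\det(I+\beta\Sigma+\beta\Delta)^{-1/2}.$$
By concavity of $\log\det$, and since $(I+\beta\Sigma)^{-1}=I-\beta\Sigma(I+\beta\Sigma)^{-1}$ and $\operatorname{tr}\Sigma\le1$,
$$\log\det(I+\beta\Sigma+\beta\Delta)\le2\gamma+\beta|\operatorname{tr}\Delta|+\beta^2\|\Delta\|\le2\gamma+1 .$$
A start is thus good with probability at least $c\tau\varepsilon_2^2e^{-\gamma}\ge p/R$. Some start is good except with probability $e^{-p}$. The total failure probability is at most $10e^{-p}\le\delta$.

**Step 2: A potential along a good restart.** Let $\eta=\tau/4$. Decompose $y_i=\bar y_i+\omega_i$, where $\omega_i=(1-\eta)^i\lambda z'$. Then
$$\bar y_0=\lambda\zeta y_\star,\qquad \bar y_{i+1}=\bar y_i+\eta e_i,\qquad e_i:=\widehat v(y_i)-\bar y_i .$$
Define
$$\Psi_i=\widetilde F(y_i)-\tfrac12\|\bar y_i\|^2-\|WG\omega_i\| .$$
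Since $WG$ controls $\widetilde F$, Lemma 2(c) gives $\Psi_i\le\widetilde F(\bar y_i)-\frac12\|\bar y_i\|^2\le1$. At a good start, $2\|WG\omega_0\|\le\lambda\zeta\varepsilon_2$. Hence
$$\Psi_0\ge\lambda\zeta(a-\tau^2)-\tfrac12(\lambda\zeta)^2-\tau\ge a^2/2-2\tau .$$

Now $y_{i+1}=y_i+\eta e_i-\eta\omega_i$. The displacement $-\eta\omega_i$ lowers $\widetilde F$ by at most $\eta\|WG\omega_i\|$. This is exactly the decrease of $\|WG\omega_i\|$, so the two effects cancel in $\Psi$. Lemma 2(c) then gives
$$\begin{aligned}\Psi_{i+1}-\Psi_i&\ge\eta\langle\nabla\widetilde F(y_i)-\bar y_i,e_i\rangle-\eta^2\big(\tfrac1\tau+\tfrac12\big)\|e_i\|^2-2\tau^2\eta\|e_i\|\\&\ge\eta\big(\tfrac12\|e_i\|^2-2\tau\|e_i\|\big)\ \ge\ \tfrac\tau{16}\|e_i\|^2-\tau^3 .\end{aligned}$$

Summing over at most $2p^2$ steps gives $\Psi_i\ge a^2/2-4\tau$ for all $i$, and $\sum_i\|e_i\|^2\le32p$. Some $i\in[p^2,2p^2)$ therefore has $\|e_i\|\le6\sqrt\tau$. For this $i$, we also have $\|\omega_i\|\le2\sqrt De^{-p/4}\le\tau$. Hence $y_i$ is accepted, and
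$$\widetilde F(y_i)-\tfrac12\|y_i\|^2\ge a^2/2-C\tau. \tag{9}$$

**Step 3: Accepted points.** Let $y$ be any accepted iterate, and put $u=\nabla F(Gy)$. Then $\|y\|\le2$ and $\|G^\top u-y\|\le8\sqrt\tau$. Lemmas 1(a) and 2(a) show that
$$\widetilde F(y),\quad\|u\|^2,\quad h(u)\quad\text{all equal}\quad\|y\|^2+O(\sqrt\tau). \tag{10}$$
Let $r=\|\widehat y\|$, with $r=0$ if no iterate is accepted. By (9) and (10),
$$r\ge a-C\tau^{1/4}.$$
This inequality is trivial when $a\le0$.

**Step 4: The output.** If the algorithm returns $0$, then $a\le C\tau^{1/8}\le\alpha$, and the claim holds.

Otherwise $r^2\ge\tau^{1/4}$, and $\nu_n^2\le\varepsilon_1^2/\kappa\le12$. By Lemma 4, (10) and (8), the reward of the output is at least
$$\frac{r^2-C\sqrt\tau}{\sqrt{r^2+\varepsilon_1^2/\kappa+C\sqrt\tau}}\ \ge\ r-\varepsilon_1-C'\tau^{1/4}\ \ge\ h_\star-\varepsilon_1-\varepsilon_2-\alpha .$$
The algorithm makes at most $2p^2R$ calls to $\mathtt{Query}$ and one call to $\mathtt{Lift}$, which gives the stated number of pulls. The main cost of each pull is one multiplication by $G$. ∎

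### C.2 Proof of Theorem 4

**Step 1: A testing bound.** Let $h_0$ be a fixed function and let $h$ be a random element of $\mathcal F$. Suppose that every fixed arm $x$ is $\varepsilon$-optimal for $h$ with probability at most $1/2$, and satisfies $\mathbb E(h(x)-h_0(x))^2\le S$.

Consider a PAC algorithm with $n$ pulls. When run on $h_0$, its output is independent of $h$, so it is $\varepsilon$-optimal for $h$ with probability at most $1/2$. When run on $h$, this probability is at least $3/4$. Pinsker's inequality, Jensen's inequality and the chain rule give
$$\frac14\le\sqrt{\tfrac12\,\mathbb E\,\mathrm{KL}(\mathbb P_{h_0}\|\mathbb P_h)}\le\sqrt{\frac{nS}{4\sigma^2}} .$$
Thus $n\ge\sigma^2/(4S)$.

We use three elementary facts to bound $S$.

- If $f$ is positively homogeneous, $O$ is a uniform rotation and $\|x\|\le1$, then $\mathbb Ef(Ox)^2\le d^{-1}\mathbb Ef(z)^2$ for $z\sim N(0,I_d)$.
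- For $r\ge0$, we have $\mathbb E(z_1-r)_+^2\le\frac12e^{-r^2/2}$.
- For each $\eta>0$ there is a finite sum $\ell(x)=\sum_j|\langle a_j,x\rangle|$ with $(1-\eta)\|x\|\le\ell(x)\le\|x\|$. It is obtained by discretizing the spherical average of $|\langle a,x\rangle|$. The function $\ell$ is $1$-Lipschitz and is computed by one bias-free hidden layer.

**Step 2: A prescribed spectrum.** Choose $\ell$ on $\mathbb R^{d-1}$ with $1-\eta=1/\sqrt3$, and let
$$g(x)=\Big(2\varepsilon x_1-\tfrac{\sqrt3}2\,\ell(\mu_2x_2,\dots,\mu_dx_d)\Big)_+ .$$
This is a depth-three network. Since $2\varepsilon\le\mu_1/2$, the Cauchy–Schwarz inequality shows that $\operatorname{diag}(\mu_1,\dots,\mu_d)$ controls $g$. The optimal value is $2\varepsilon$, and every $\varepsilon$-optimal arm has $x_1>0$.

Take $h_0=0$ and $h(x)=g(Ox)$. The facts above give
$$\mathbb E\,h(x)^2\le\frac{2\varepsilon^2}{d}\prod_{j\ge2}\Big(1+\frac{\mu_j^2}{16\varepsilon^2}\Big)^{-1/2}\le\frac{e^{-\gamma_W(8\varepsilon)}}{4d},$$
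where the last inequality uses $4\varepsilon\le\mu_1\le1$. Step 1 proves part 1.

**Step 3: The sharp exponent.** Let $\mu=(1-a)/\sqrt d$, let $u$ be a uniform unit vector, and take $\ell$ on $\mathbb R^d$. Define $h_0=\mu\ell$ and
$$h(x)=\max\{\mu\ell(x),\ a\langle u,x\rangle-\mu\ell(x)\}=\big(\mu\ell(x)\big)_++\big(a\langle u,x\rangle-2\mu\ell(x)\big)_+ .$$
This is a depth-three network. For $v=x-x'$,
$$|h(x)-h(x')|\le a|\langle u,v\rangle|+\mu\|v\|\le\sqrt{a\langle u,v\rangle^2+(1-a)\|v\|^2/d}.$$
The quadratic form on the right has trace one, so $h\in\mathcal H_d$.

We have $h_\star\ge a-\mu$, while arms with $\langle u,x\rangle\le0$ have reward at most $\mu$. Since $a-2\mu>\varepsilon$, those arms are not $\varepsilon$-optimal. Using $\|z\|\ge\|(z_2,\dots,z_d)\|$, we get
$$\mathbb E(h(x)-h_0(x))^2\le\frac1d\,\mathbb E\big(az_1-2\mu(1-\eta)\|z\|\big)_+^2\le\frac{a^2}{2d}\Big(1+\frac{4\mu^2(1-\eta)^2}{a^2}\Big)^{-(d-1)/2}.$$
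Apply Step 1 and let $\eta\to0$. ∎

### C.3 Proof of Corollary 1

For the lower bound in part 1, apply Theorem 2 to $g(x)=\varphi^2\varepsilon x$ on $\mathbb R$. This function lies in $\mathcal H_1$, and $\rho^\star(g,\varepsilon)=\kappa/\varepsilon^2$ by Proposition 1. For the upper bound, apply Theorem 3 with $\varepsilon_2=\alpha=\zeta\varepsilon$ and $\varepsilon_1=(1-2\zeta)\varepsilon$. Let $d\to\infty$ and then $\zeta\to0$.

For the upper bound in part 2, apply Theorem 3 with $\varepsilon_1=\alpha=\varepsilon^2$ and $\varepsilon_2=\varepsilon-2\varepsilon^2$, and note that $\log(1/\varepsilon)=o(\varepsilon^{-2})$. For the lower bound, monotonicity in $\varepsilon$ and part 1 give $N^\star\ge c\sigma^2d^2$. In part 2 of Theorem 4, we have $a=(1+o(1))\varepsilon$ and $a^2d\to\infty$. Hence $\log N^\star\ge\log d+(2-o(1))/\varepsilon^2$. ∎

## D Omitted proofs for Section 5

**Proof of Proposition 2.** Let $\|\cdot\|_{\mathcal X}$ be the norm with unit ball $\mathcal X$. By John's theorem, there is $M\succ0$ with $x^\top Mx\le\|x\|_{\mathcal X}^2\le d\,x^\top Mx$ for all $x$. Put
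$$\zeta=\varepsilon^2/5,\qquad t=2/(\varepsilon-\varepsilon^2),\qquad\Sigma=(I+\zeta M)^{-1}.$$

**Step 1: The design.** In each round, draw $z\sim N(0,\Sigma)$ and pull $z/\|z\|_{\mathcal X}$. Rescaling the result gives $Y=h(z)+\|z\|_{\mathcal X}\,\xi$. The choice of $\Sigma$ ensures that $\mathbb E\|Wz\|^2\le1$ and $\mathbb E\|z\|_{\mathcal X}^2\le d^2/\zeta$.

**Step 2: Estimating one arm.** For $x\in\mathcal X$, let $\Lambda_x$ be the density of $N(tx,\Sigma)$ with respect to $N(0,\Sigma)$. Under $N(tx,\Sigma)$, we have $\log\Lambda_x\sim N(m^2/2,m^2)$ with $m^2=t^2x^\top\Sigma^{-1}x\le(1+\zeta)t^2$. Define $T$ by
$$\log T=(1+\zeta)t^2/2+2t\sqrt{(1+\zeta)\log(2/\zeta)} .$$
Then $\Lambda_x>T$ has probability at most $\zeta^2/4$ under the shifted law.

Let $X_x=t^{-1}Y\Lambda_x(z)\mathbf 1\{\Lambda_x(z)\le T\}$. Without the truncation, its mean would be $\mathbb Eh(x+z/t)$, which is within $1/t$ of $h(x)$. Since $\mathbb Eh(x+z/t)^2\le4$, the Cauchy–Schwarz inequality bounds the truncation error by $\zeta$. Bounding one factor $\Lambda_x$ by $T$ controls the second moment. Altogether,
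$$|\mathbb EX_x-h(x)|\le1/t+\zeta,\qquad \mathbb EX_x^2\le CT(1+\sigma^2)d^2/\zeta .$$

**Step 3: Selecting an arm.** Take a Euclidean $\zeta$-net of $\mathcal X$ with at most $(3/\zeta)^d$ points. The median-of-means estimator recovers $\mathbb EX_x$ to accuracy $\zeta$ at every net point, with probability at least $1-\delta$, from
$$CT(1+\sigma^2)d^2\zeta^{-3}\big(d\log(3/\zeta)+\log(1/\delta)\big)$$
pulls. Since $h$ is $1$-Lipschitz, the net point with the largest estimate has suboptimality at most $2(1/t+2\zeta)+\zeta=\varepsilon$. Finally, $\log T\le2\varepsilon^{-2}+C\varepsilon^{-3/2}$, and the remaining factors in $\zeta$ can be absorbed into the exponential. ∎
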